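\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\D}{\mathcal D}
\newcommand{\err}{\mathsf{err}_{f,\D}}

\title{Decoding Global Probabilistic Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A global probabilistic explanation of a classifier is a small set of features that usually
determines its prediction. Koriche and Bounia recently proved that, under a product distribution,
membership queries suffice to find an $\epsilon$-optimal explanation of size at most $k$ in
fixed-parameter tractable time. Their proof learns the large Fourier coefficients of the classifier
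and then discards the features of low influence. We give a short proof that needs neither step.
Because relevance is monotone and supermodular, some near-optimal explanation can be reconstructed
from at most $k$ coarse numerical thresholds, and our algorithm tries every choice of them.
There are at most $(20/\epsilon)^k$ choices, whatever the number of features and the size of their
domains. The only tools are Pythagoras' theorem and Hoeffding's inequality.
\end{abstract}


\section{Introduction}
\label{sec:introduction}

A classifier may read thousands of features, while a person auditing it can follow only a handful.
Formal explainability therefore asks for a few features that account for most of its behavior.
A \emph{local} explanation does so for one prediction, and is in general very hard to
compute~\cite{Waldchen}. A \emph{global} explanation does so on average over all predictions.
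Given a classifier $f$ on $d$ features and a distribution $\D$, the \emph{relevance} of a feature
subset $K$ is
\begin{align}
  \label{eq:relevance}
  v(K) = \mathbb P_{\vec x \sim \D,\; \vec z \sim \D(\cdot \mid \vec z_K = \vec x_K)}
  \left[f(\vec x) = f(\vec z)\right],
\end{align}
and its \emph{error} is $\err(K) = 1 - v(K)$. For a spam filter, say, the pair
$\{\texttt{Sender}, \texttt{Links}\}$ is highly relevant if redrawing all other attributes of a
random message seldom changes the verdict. The task is to minimize the error subject to $|K| \le k$.

Koriche and Bounia~\cite[Theorem~2]{KB} solve this task for black-box classifiers, under product
distributions with full support on alphabets of size at most $c$. With probability $1-\delta$, their
algorithm comes within $\epsilon$ of the optimum, in time polynomial in $d$, $(ck/\epsilon)^k$, and
$\ln(1/\delta)$. The proof builds orthonormal bases for the marginals, extends the
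Kushilevitz--Mansour algorithm~\cite{KM} to these bases with median-of-means estimates, transfers
energies from $f$ to the learned approximation, and prunes features by low-degree influence, as
in~\cite{GKK}, before an exhaustive search.

We prove the same theorem by working with $v$ alone. To see the idea, let $f$ be the parity of an
unknown set $K$ of uniform bits, so that $v(S) = 1$ if $S \supseteq K$, and $v(S) = 1/2$ otherwise.
Along the prefixes $\{1\}, \{1,2\}, \{1,2,3\}, \ldots$, the relevance first exceeds $3/4$ at the
largest element of $K$. If we add this element to every prefix and scan again, the crossing occurs at
the second largest element, and so on. For an arbitrary classifier, the same procedure recovers any
set $K$ whose features all contribute noticeably to $v(K)$, provided that each scan uses a suitable
threshold in place of $3/4$. Some near-optimal explanation is of this kind. Its thresholds are unknown,
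but they are needed only to a precision of order $\epsilon/k$, so they can be enumerated.

The resulting runtime is $(20/\epsilon)^k$ times a polynomial in $d$, $1/\epsilon$, and
$\ln(1/\delta)$. This gives the full statement of~\cite{KB}, and removes both $c$ and $k$ from the
base of the exponential.


\section{Related Work}
\label{sec:related_work}

Bassan, Huang, and Katz~\cite{BHK} showed that global relevance is monotone, and supermodular when
the features are independent. In junta testing, the same facts are known as the monotonicity and
submodularity of set influence~\cite{FKRSS,BCELR}. Lemma~\ref{lem:supermodular} is thus not new, and
we prove it only to be self-contained. Its starting point, which expresses relevance through the norm
of a conditional expectation, is also used in~\cite{KB}. That identity and the estimator we use go
back to Sobol'~\cite{Sobol}.

A common way to find a good set of $k$ variables is to screen them first by low-degree or normalized
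influence~\cite{GKK,DMN,ITW}; noisy influence plays the same role for decision trees~\cite{BLQT}.
Notably, for the uniform hypercube, Iyer, Tal, and Whitmeyer~\cite[Theorem~5.10]{ITW} treat the
problem of the $k$ variables carrying the most Fourier mass, with a time bound that is already
exponential only in $k \log(1/\epsilon)$. Screening need not involve learning Fourier coefficients.
It does require an auxiliary score, an estimator for it, a bound on the number of high scores, and a
proof that low scores can be ignored. The surviving subsets must then still be compared.
Our argument has no screening stage, and estimates nothing but the objective.

With a constant threshold, our scan is the classical insertion-based extraction of a minimal set
satisfying a monotone predicate~\cite{SP,MJB}, which has a binary-search variant~\cite{HLSB}.
Passing to a near-optimal set with large marginal contributions, which supermodularity then preserves
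in supersets, is a step in the analysis of greedy peeling by Chen et al.~\cite[Theorem~2.3]{CHWY};
see also the pruning lemma of~\cite{BLQT}. A linear size penalty is used by Blais et
al.~\cite{BCELR} for a bicriteria guarantee, and ordered scans for large marginals are used by Gupta
et al.~\cite{GHRU} to decompose submodular functions. What we add is the observation that letting the
threshold vary from one scan to the next encodes a near-optimal set by a string whose length does not
depend on $d$.


\section{A Supermodular Framework}
\label{sec:framework}

Write $[i] = \{1, \ldots, i\}$. Let $\vec\Omega = \Omega_1 \times \cdots \times \Omega_d$ be a product
of finite alphabets of size at most $c$, let $\D$ be a product distribution on $\vec\Omega$, and let
$f : \vec\Omega \to \{-1,+1\}$. As in~\cite{KB}, a query to $f$ and a draw from a marginal of $\D$
have unit cost. Full support will play no role.

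For $S \subseteq [d]$, let $(\vec x_S, \vec y_{\bar S})$ be the instance that follows $\vec x$ on $S$
and $\vec y$ elsewhere. Since the features are independent, \eqref{eq:relevance} reads
\begin{align}
  \label{eq:hybrid}
  v(S) = \mathbb P\left[f(\vec x) = f(\vec x_S, \vec y_{\bar S})\right],
  \quad \text{where } \vec x, \vec y \sim \D \text{ are independent}.
\end{align}
The following lemma says that $v$ is monotone and supermodular.

\begin{lemma}
  \label{lem:supermodular}
  For all $S \subseteq T \subseteq [d]$ and $K \subseteq [d]$,
  \begin{align*}
    v(T) - v(S) \;\ge\; v(T \cap K) - v(S \cap K) \;\ge\; 0.
  \end{align*}
\end{lemma}

\begin{proof}
  For $g : \vec\Omega \to \mathbb R$, let
  $g_S(\vec x) = \mathbb E_{\vec y \sim \D}[g(\vec x_S, \vec y_{\bar S})]$.
  This is the conditional expectation of $g$ given $\vec x_S$, so $g \mapsto g_S$ is an orthogonal
  projection in $L^2(\D)$. Averaging over the features outside $S$, and then over those outside $K$,
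  gives $(g_S)_K = g_{S \cap K}$.

  As $f$ is $\pm 1$-valued, \eqref{eq:hybrid} yields
  $2v(S) - 1 = \langle f, f_S \rangle = \|f_S\|^2$.
  For $S \subseteq T$ we have $f_S = (f_T)_S$, so by Pythagoras' theorem,
  \begin{align*}
    2\big(v(T) - v(S)\big) = \|f_T\|^2 - \|f_S\|^2 = \|f_T - f_S\|^2.
  \end{align*}
  The same identity holds for the pair $S \cap K \subseteq T \cap K$. The result follows because
  $f_{T \cap K} - f_{S \cap K} = (f_T - f_S)_K$, and a projection does not increase the norm.
\end{proof}


\section{A Threshold Explanation Algorithm}
\label{sec:algorithm}

We assume $k \ge 1$, since the empty set is the only candidate when $k = 0$.
Algorithm~\ref{alg:te} draws one sample, decodes each non-increasing sequence of thresholds into a
feature subset, and keeps the subset that scores best on the sample. The index sought by
\textsc{Decode} always exists, because $\hat v([d]) = 1$, and every decoded set has at most $k$
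elements.

\begin{algorithm}[ht]
  \DontPrintSemicolon
  \caption{Threshold Explainer}
  \label{alg:te}
  \KwIn{Queries to $f$, samples from $\D$, and parameters $k$, $\epsilon$, $\delta$}
  \BlankLine
  $N \leftarrow \lceil 5k/\epsilon \rceil$, \quad $\eta \leftarrow 1/N$, \quad
  $G \leftarrow \{\eta, 2\eta, \ldots, 1\}$, \quad
  $m \leftarrow \lceil \frac12 N^2 \ln(2^{d+1}/\delta) \rceil$\;
  Draw $m$ independent pairs $(\vec x, \vec y)$ from $\D \times \D$\;
  Let $\hat v(S)$, computed on demand, be the fraction of pairs with
  $f(\vec x) = f(\vec x_S, \vec y_{\bar S})$\;
  Run \textsc{Decode}$(t_1, \ldots, t_r)$ for all $0 \le r \le k$ and all
  $t_1 \ge \cdots \ge t_r$ in $G$\;
  \Return a decoded set $K$ with the largest $\hat v(K)$\;
  \BlankLine
  \textbf{Function} \textsc{Decode}$(t_1, \ldots, t_r)$:\;
  \Indp
  $A \leftarrow \varnothing$\;
  \For{$j = 1$ \KwTo $r$}{
    Add to $A$ the least $i \in [d]$ such that $\hat v(A \cup [i]) \ge t_j$\;
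  }
  \Return $A$\;
\end{algorithm}

\subsection{Decoding Irredundant Explanations}

Call a set $K$ \emph{irredundant} if $v(K) - v(K \setminus \{a\}) \ge 3\eta$ for every $a \in K$.

\begin{lemma}
  \label{lem:decoding}
  Suppose that $|\hat v(S) - v(S)| \le \eta$ for all $S \subseteq [d]$. Then every irredundant set $K$
  of size $r$ equals \textsc{Decode}$(t_1, \ldots, t_r)$ for some $t_1 \ge \cdots \ge t_r$ in $G$.
\end{lemma}

\begin{proof}
  List the elements of $K$ as $a_1 > \cdots > a_r$. Put $T_j = K \cup [a_j]$, and let $t_j$ be the
  integer multiple of $\eta$ such that
  \begin{align*}
    v(T_j) - 2\eta < t_j \le v(T_j) - \eta.
  \end{align*}
  Since $v$ is monotone and $T_1 \supseteq \cdots \supseteq T_r$, these thresholds are non-increasing.
  They lie in $G$ because $3\eta \le v(K) \le v(T_j) \le 1$.

  Assume inductively that step $j$ of \textsc{Decode} begins with $A = \{a_1, \ldots, a_{j-1}\}$.
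  If $i \ge a_j$, then $A \cup [i] \supseteq T_j$, so
  \begin{align*}
    \hat v(A \cup [i]) \ge v(T_j) - \eta \ge t_j.
  \end{align*}
  If $i < a_j$, then $A \cup [i] \subseteq T_j \setminus \{a_j\}$. Lemma~\ref{lem:supermodular} gives
  $v(T_j) - v(T_j \setminus \{a_j\}) \ge v(K) - v(K \setminus \{a_j\}) \ge 3\eta$, so
  \begin{align*}
    \hat v(A \cup [i]) \le v(T_j \setminus \{a_j\}) + \eta \le v(T_j) - 2\eta < t_j.
  \end{align*}
  Hence step $j$ adds $a_j$.
\end{proof}

\subsection{Accuracy and Runtime}

It remains to exhibit a near-optimal irredundant set and to count the threshold sequences.

\begin{theorem}
  \label{thm:main}
  Let $\D$ be a product distribution on $\vec\Omega$, let $f : \vec\Omega \to \{-1,+1\}$, and let
  $1 \le k \le d$ and $\epsilon, \delta \in (0,1)$. The output $K$ of Algorithm~\ref{alg:te} has at
  most $k$ features and, with probability at least $1 - \delta$,
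  \begin{align*}
    \err(K) \le \min_{K' \subseteq [d],\, |K'| \le k} \err(K') + \epsilon.
  \end{align*}
  The runtime is always
  $O\big((20/\epsilon)^k \, k^3 \epsilon^{-2} d^2 (d + \ln(1/\delta))\big)$.
  In particular, it is polynomial in $d$, $(ck/\epsilon)^k$, and $\ln(1/\delta)$, and it is
  fixed-parameter tractable in $k$ and $1/\epsilon$ alone.
\end{theorem}

\begin{proof}
  By~\eqref{eq:hybrid}, each $\hat v(S)$ is an average of $m$ independent indicators with mean $v(S)$.
  Hoeffding's inequality~\cite{Hoeffding} states that such an average deviates from its mean by more
  than $\eta$ with probability at most $2e^{-2m\eta^2}$, which is at most $\delta/2^d$. So, with
  probability at least $1 - \delta$, all $2^d$ estimates are within $\eta$ of their means.
  Assume that this is the case.

  Among the sets of size at most $k$, let $K^*$ maximize $v(S)$, and let $K^\circ$ maximize
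  $v(S) - 3\eta|S|$. Comparing $K^\circ$ with each $K^\circ \setminus \{a\}$ shows that $K^\circ$ is
  irredundant, so it is one of the decoded sets by Lemma~\ref{lem:decoding}. Comparing it with $K^*$
  shows that $v(K^\circ) \ge v(K^*) - 3k\eta$. Since $\hat v(K) \ge \hat v(K^\circ)$, we get
  \begin{align*}
    v(K) \ge v(K^\circ) - 2\eta \ge v(K^*) - (3k+2)\eta \ge v(K^*) - \epsilon.
  \end{align*}

  For the runtime, padding with zeros identifies the threshold sequences with the multisets of size $k$
  drawn from $G \cup \{0\}$. As $N + k \le 7k/\epsilon$, their number is
  \begin{align*}
    \binom{N+k}{k} \le \left(\frac{e(N+k)}{k}\right)^k \le \left(\frac{20}{\epsilon}\right)^k.
  \end{align*}
  Each sequence needs at most $kd + 1$ evaluations of $\hat v$, and each evaluation takes time $O(md)$,
  where $m = O(k^2\epsilon^{-2}(d + \ln(1/\delta)))$. This gives the stated bound. The last claim
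  follows from $k \le d$ and $20^k = O(k^k)$.
\end{proof}

The proof is now complete. The next remark is optional, and lowers the dependence on $d$.

\begin{remark}[Binary search]
  \label{rem:binary}
  Applied to $K^\circ$, the proof of Lemma~\ref{lem:decoding} uses the accuracy of $\hat v$ only on the
  sets $\{a_1, \ldots, a_{j-1}\} \cup [i]$. There are at most $kd$ of them, and they do not depend on the
  sample. The proof also shows that the test of step $j$ succeeds exactly when $i \ge a_j$, so binary
  search finds $a_j$. On other threshold sequences, binary search still returns some feature, which is
  all we need. Now compare the decoded sets, of which there are at most $M = (20/\epsilon)^k$, on a
  second, independent sample. Only $kd + M$ estimates must then be accurate, so
  $m = \lceil \frac12 N^2 \ln(2(kd + M)/\delta) \rceil$ pairs per sample give the same guarantee.
  This variant makes $O(Mkm \log(2d))$ queries and spends $O(d)$ time on each. Its query complexity is
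  thus polylogarithmic in $d$, and its runtime is nearly linear in $d$.
\end{remark}


\section{Limitations and Perspectives}
\label{sec:conclusion}

The tractability of global explanations follows from three properties of relevance: it is monotone,
it is supermodular, and it is a probability that can be estimated by sampling.

Two limitations should be noted. First, our contribution is a proof, and we have run no experiments.
The theorem of~\cite{KB} concerns runtime, but the spectral explainer behind it makes a number of
queries polynomial in $d$, $c^k/\epsilon$, and $\ln(1/\delta)$. Our query bound contains the factor
$(20/\epsilon)^k$, so it can be the larger of the two when the alphabets are small.

Second, we still assume independent features. The assumption serves to sample the pairs
in~\eqref{eq:hybrid} and to obtain $(g_S)_K = g_{S \cap K}$. Without it, supermodularity can fail:
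if $f$ equals a uniform bit that appears as two features, each copy helps only in the absence of the
other. Which dependent distributions retain enough supermodularity for threshold decoding is a
question we leave open.


\end{document}
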